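\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Qsat}{Q_{\rm sat}}
\newcommand{\Psat}{P_{\rm sat}}

\begin{document}

\title{Every pointed affine semigroup occurs along a face\\ of a marginal cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which integral marginals come from a nonnegative real table but from no
nonnegative integral table? They are the holes of the semigroup $Q$ of
marginals. We determine what $Q$ can look like along a face of its cone, that
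is, modulo the lattice spanned by the generators on the face. We show that every
finitely generated cancellative commutative monoid without nontrivial units
occurs in this way. This holds for $r\times s\times 3$ tables with $2$-marginals
when $r$ and $s$ are large, for each non-decomposable hierarchical model with
enough levels, and for binary tables with $k$-marginals, $k\ge2$, and enough
variables. Holes and saturation points carry over. In particular every numerical
semigroup occurs along a facet, and every rational polytope is a face figure of a
cut polytope. For fixed $r,s\ge10$ and $t\ge3$, the proportion of holes among the
marginals of $r\times s\times t$ tables with total $N$ has order exactly $1/N$,
the largest order possible. For a semigroup given by an integer matrix, the face
for three-way tables is found in polynomial time.
\end{abstract}

\begin{quotation}
\noindent{\it Key words and phrases:}
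contingency tables, cut polytope, Frobenius problem, hierarchical model, hole,
localization, saturation point, semigroup, universality
\end{quotation}

\section{Introduction}

Let $A$ be an integer matrix whose columns span a pointed cone $K$ and a lattice
$L$. The system
\begin{equation}\label{feas}
Ax=b,\qquad x\ge0,
\end{equation}
is solvable in real numbers when $b\in K$, and in integers when $b$ lies in the
semigroup $Q$ generated by the columns. The points of $K\cap L$ outside $Q$ are
the {\em holes}. \cite{TY} gave criteria for the number of holes to be finite,
and they formulated a multi-dimensional Frobenius problem in terms of
{\em saturation points}, the points $b$ with $b+(K\cap L)\subset Q$. Their main
application was to contingency tables, where $x$ is a table and $b$ lists its
marginals. They found finitely many holes for $2\times2\times2\times2$ tables
with $2$-marginals, and infinitely many for $3\times4\times7$ tables.

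An infinite set of holes is a finite union of families, each running parallel to
a face of $K$ [\cite{HTY,Katthan}]. What happens far out along a face $F$ is
recorded by a smaller semigroup $Q/F$, the image of $Q$ modulo the lattice
spanned by the columns on $F$. This leads to two questions.

\begin{pr}\label{problem1}
Which semigroups occur as $Q/F$ when $Q$ is a semigroup of marginals?
\end{pr}

\begin{pr}\label{problem2}
How large is the set of holes of a semigroup of marginals? In particular, can a
family of holes run along a facet?
\end{pr}

Much is known about when holes exist. \cite{Vlach} found a hole for
$3\times4\times6$ tables. The list of three-way formats without holes was
completed by \cite{BHIKS}, and \cite{OH} showed that the formats with holes have
infinitely many. \cite{Sullivant} proved that a binary graph model has no holes
exactly when the graph has no $K_4$ minor. Less is known about the shape of the
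set of holes. \cite{TYfaces} studied which faces of a cone contain a saturation
point. \cite{HTY} computed the family of holes generated by Vlach's example. It
has dimension $24$, in a cone of dimension $42$. Further computations are in
[\cite{KLRY}].

The closest earlier result is the universality theorem of \cite{DO}. It says that
every bounded system \eqref{feas} is equivalent to the system for
$r\times s\times3$ tables with suitable $2$-marginals. That theorem treats one
right-hand side at a time, and it switches cells off by means of zero marginals.
It does not describe $Q/F$, where every cell outside $F$ contributes a generator
and no cell can be switched off.

In this paper we answer Problem \ref{problem1} for large tables: every pointed
semigroup occurs. Thus the multi-dimensional Frobenius problem for an arbitrary
matrix is contained in the one for three-way tables, and each instance of the
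classical Frobenius problem appears along a facet. For Problem \ref{problem2} we
show that holes run along a facet in every non-decomposable hierarchical model in
which each variable has at least ten levels. To our knowledge, no family of holes
of codimension one was known for any hierarchical model.

Several ingredients of the proof are borrowed. Encoding equations by incidences
goes back to von Staudt, and it underlies the universality theorems of
\cite{Mnev} and \cite{Vakil}. The group presented by a set of additive triples is
familiar from Freiman homomorphisms [\cite{TV}] and from partial Latin squares
[\cite{CW}]. Our function for three-way tables is built from the tropical
distance in the plane [\cite{DS}]. For binary tables we use the hypermetric
inequalities in the form given by \cite{BH}, together with the device of lowering
the degree of a function by auxiliary variables [\cite{ABCG}].

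Section \ref{sec:notation} fixes notation and states the main result, Theorem
\ref{main}. Section \ref{sec:rigid} reduces it to the construction of certain
functions on cells, and Section \ref{sec:proof} constructs them. Section
\ref{sec:appl} draws the consequences for holes, saturation points and cut
polytopes. Section \ref{sec:time} deals with running time.

\section{Notation and the main theorem}\label{sec:notation}

The quotient of $L$ by the lattice of a face may have torsion, so we allow
torsion from the start.

\begin{defn}
A {\em pointed semigroup} is a finitely generated submonoid $P$ of an abelian
group $G$ such that $P$ generates $G$ and $P\cap(-P)=\{0\}$. We put
\begin{eqnarray*}
\Psat&=&\{g\in G: ng\in P\mbox{ for some }n\ge1\},\\
H(P)&=&\Psat\setminus P\qquad\mbox{(the holes)},\\
S(P)&=&\{g\in P: g+\Psat\subset P\}\qquad\mbox{(the saturation points)}.
\end{eqnarray*}
We write $g\preceq g'$ if $g'-g\in P$. This is a partial order on $G$, and
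$\min S(P)$ denotes the set of minimal saturation points for this order.
\end{defn}

No nontrivial nonnegative combination of nonzero elements of $P$ is a torsion
element. Hence, by Gordan's theorem of the alternative, there is a homomorphism
$\deg:G\to\Z$ which is positive on $P\setminus\{0\}$.

Next we recall hierarchical models. Let $I=I_1\times\dots\times I_m$ be the set
of {\em cells}, where $I_v$ is the set of {\em levels} of the variable $v$ and
$2\le|I_v|<\infty$. From now on $x$ denotes a cell, and $x_T$ is its restriction
to a set $T$ of variables. Let $\Delta$ be a nonempty family of sets of
variables, closed under taking subsets. The matrix $A$ has a row for each
$T\in\Delta$ and each choice of levels on $T$. Its column $a_x$ has entry $1$ in
the rows $(T,x_T)$ and $0$ elsewhere. We write $Q$, $K$, $L$ for the semigroup,
cone and lattice generated by the columns, so $\Qsat=K\cap L$. Keeping only the
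rows of the maximal sets $T$ gives an isomorphic semigroup. Tables with
{\em $k$-marginals} are the case $\Delta=\{T:|T|\le k\}$. The model is
{\em decomposable} if $\Delta$ is the family of cliques of a chordal graph.

\begin{defn}
For a face $F$ of $K$, let $L_F$ be the lattice generated by the columns lying on
$F$. The {\em semigroup along $F$} is the image $Q/F$ of $Q$ in $L/L_F$.
\end{defn}

A linear form defining $F$ shows that $Q/F$ is a pointed semigroup. The rank of
$L/L_F$ is the codimension of $F$. We measure the size of a pointed semigroup as
follows.

\begin{defn}
A {\em presentation} of $P\ne\{0\}$ consists of a finite set
$\Gamma\subset P\setminus\{0\}$ generating $P$ and a list $R$ of valid equations
$g+g'=g''$ among elements of $\Gamma$, with the following property. Every map
from $\Gamma$ to an abelian group which respects the equations in $R$ extends to
a homomorphism on $G$. The {\em size} of the presentation is $|\Gamma|+|R|$.
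\end{defn}

\begin{lemma}\label{present}
Every pointed semigroup $P\neq\{0\}$ has a presentation.
\end{lemma}

\begin{proof}
Take nonzero generators $g_1,\dots,g_n$ and a basis of the lattice of integer
relations among them. Write each basis relation as
$\sum u_ig_i=\sum u_i'g_i$ with nonnegative coefficients. Neither side is empty,
because $P$ is pointed. Compute both sides from the $g_i$ by repeated doubling
and adding. Let $\Gamma$ consist of the $g_i$ and all results, and let $R$ list
the additions made. If $\theta$ respects $R$, then the $\theta(g_i)$ satisfy the
basis relations. So they define a homomorphism on $G$, and it agrees with
$\theta$ on $\Gamma$.
\end{proof}

We can now state the main theorem. It is proved in Section \ref{sec:proof}.

\begin{thm}\label{main}
Let $P\ne\{0\}$ be a pointed semigroup with a presentation of size $\ell$. In each
of the following cases $K$ has a face $F$ with $Q/F\cong P$.
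\begin{enumerate}
\item\label{case1} $r\times s\times t$ tables with $2$-marginals, where
$r,s\ge30\ell$ and $t\ge3$.
\item\label{case2} Any non-decomposable hierarchical model in which every
variable has at least $30\ell$ levels.
\item\label{case3} Binary $m$-way tables with $k$-marginals, where $k\ge2$ and
$m\ge k+40\ell^2$.
\end{enumerate}
\end{thm}

Decomposable models, which include the case $k=1$, have no holes [\cite{HS}].
Neither do $r\times s\times2$ tables, which are unimodular (see [\cite{TY}]). By
Proposition \ref{transfer} below, $Q/F$ has no holes in these cases. So the
assumptions $t\ge3$, $k\ge2$ and non-decomposability cannot be dropped.

Two small examples illustrate the definitions.

\begin{ex}
The matrix
\[
\begin{pmatrix}1&1&1&1\\0&2&3&4\end{pmatrix}
\]
of [\cite{TY}] has the holes $(n,1)^t$, $n\ge1$. Along the ray $F$ through
$(1,0)^t$ we get $Q/F=\{0,2,3,4,\dots\}$. Its only hole, $1$, accounts for the
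whole family.
\end{ex}

\begin{ex}\label{P2}
Let $P_2\subset\Z\oplus\Z/2$ be generated by $e=(1,0)$ and $f=(1,1)$. It has a
presentation of size $5$, with $\Gamma=\{e,f,2e\}$ and the equations $e+e=2e$ and
$f+f=2e$. Its only hole is $f-e$. If $Q/F\cong P_2$, then $F$ is a facet, $L_F$
has index two in $L\cap\R F$, and all points of $F\cap L$ outside $L_F$ are holes.
\end{ex}

\section{A sufficient condition for a semigroup to occur along a face}
\label{sec:rigid}

In this section we describe faces by functions on cells. Throughout, $E$ is an
arbitrary abelian group. For $\psi:I\to E$, a set $N$ of variables and cells
$x,x'$, the corresponding {\em mixed difference on $N$} is
\[
D_N\psi(x,x')=\sum_{J\subset N}(-1)^{|N\setminus J|}\,\psi(x_J,x'_{J^c}).
\]

\begin{lemma}\label{marginal}
For $\psi:I\to E$ the following are equivalent.
\begin{itemize}
\item[a)] There is a homomorphism $L\to E$ sending each $a_x$ to $\psi(x)$.
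\item[b)] All mixed differences of $\psi$ on sets $N\notin\Delta$ vanish.
\item[c)] $\psi(x)=\sum_{T\in\Delta}f_T(x_T)$ for some $E$-valued functions $f_T$.
\end{itemize}
\end{lemma}

\begin{proof}
Each entry of $a_x$ depends only on $x_T$ for some $T\in\Delta$, and a set
$N\notin\Delta$ is not contained in $T$. So a) implies b). For a fixed cell $x'$,
M\"obius inversion gives $\psi(x)=\sum_N D_N\psi(x,x')$, and the term for $N$
depends only on $x_N$. So b) implies c). Finally, c) writes $\psi(x)$ as a
combination of the entries of $a_x$ with coefficients in $E$, which gives a).
\end{proof}

We call such functions {\em marginal}.

\begin{defn}
A marginal function $\varphi:I\to G$ is {\em rigid for $P$} if
\begin{itemize}
\item[a)] its values lie in $P$ and generate $P$, and
\item[b)] every marginal function $\psi:I\to E$ vanishing on the zeros of
$\varphi$ equals $\theta\circ\varphi$ for a homomorphism $\theta:G\to E$.
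\end{itemize}
\end{defn}

\begin{prop}\label{criterion}
If $\varphi$ is rigid for $P$, then the columns $a_x$ with $\varphi(x)=0$ are
exactly the columns on a face $F$, and $\varphi$ induces an isomorphism
$Q/F\cong P$.
\end{prop}

\begin{proof}
View $\varphi$ as a homomorphism $L\to G$. It maps $Q$ onto $P$, so it is
surjective. The linear form $\deg\circ\varphi$ is nonnegative on the columns and
vanishes exactly on those with $\varphi(x)=0$. This gives $F$, and
$L_F\subset\ker\varphi$. By b), the quotient map $L\to L/L_F$ factors through
$\varphi$. Hence $\ker\varphi=L_F$.
\end{proof}

The next two lemmas move a rigid function to a larger model. For $T\in\Delta$,
the {\em link} $\Delta_T$ is the model on the variables outside $T$ consisting of
the sets $N$ with $N\cup T\in\Delta$.

\begin{lemma}\label{link}
Let $\varphi$ be rigid for $P$ in the model $\Delta_T$, and fix levels $o_T$ on
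$T$. Put $\Phi(x)=\varphi(x_{T^c})$ if $x_T=o_T$, and $\Phi(x)=0$ otherwise. Then
$\Phi$ is rigid for $P$ in the model $\Delta$.
\end{lemma}

\begin{proof}
By Lemma \ref{marginal} c), $\Phi$ is marginal, and its values generate $P$. Let
a marginal function $\Psi$ vanish on the zeros of $\Phi$. Then $\Psi$ vanishes
off the slice $x_T=o_T$. Let $\psi$ be its restriction to the slice. Suppose that
$N$ is disjoint from $T$, that $x_T=o_T$, and that $x'_v\neq o_v$ for all
$v\in T$. Then $D_{N\cup T}\Psi(x,x')=D_N\psi(x_{T^c},x'_{T^c})$. Therefore
$\psi$ is marginal for $\Delta_T$. So $\psi=\theta\circ\varphi$ for some
$\theta$, and $\Psi=\theta\circ\Phi$.
\end{proof}

\begin{lemma}\label{levels}
Let $\varphi$ be rigid for $P$. Suppose that one level of each variable is marked
as {\em spare}, and that the values of $\varphi$ on the cells using no spare
level generate $G$. Then a rigid function for $P$ still exists after new levels
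are added to any of the variables.
\end{lemma}

\begin{proof}
Let $\sigma$ map the larger table to the original one by sending each new level
to the spare level. The function $\varphi\circ\sigma$ is marginal and has the
same values as $\varphi$. Let a marginal function $\psi$ vanish on its zeros.
Choosing one preimage of each spare level gives a subtable on which $\sigma$ is
bijective, and there $\psi=\theta\circ\varphi\circ\sigma$ for some $\theta$.
These subtables cover the larger table. All of them contain the original cells
using no spare level, so $\theta$ is the same for all of them.
\end{proof}

\section{Construction of the faces}\label{sec:proof}

In this section we prove Theorem \ref{main}. Cases \ref{case1} and \ref{case2}
come from a configuration of points in the plane $G^2$. Case \ref{case3} needs a
separate construction.

\subsection*{Nets}

\begin{defn}
For a finite set $U\subset G^2$, let $X$, $Y$, $Z$ be the sets of values of
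$\xi$, $\eta$, $\xi+\eta$ for $(\xi,\eta)\in U$. We call $U$ a {\em net} for $P$
if the following hold.
\begin{itemize}
\item[(N1)] Each of $X$, $Y$, $Z$ is totally ordered by $\preceq$.
\item[(N2)] If maps $\alpha:X\to E$, $\beta:Y\to E$, $\gamma:Z\to E$ satisfy
$\alpha(\xi)+\beta(\eta)=\gamma(\xi+\eta)$ on $U$, then there is a homomorphism
$\theta:G\to E$ such that $\alpha-\theta$ and $\beta-\theta$ are constant.
\item[(N3)] There are a point $u^*\in U$ and a set of generators of $P$ such
that, for each of these generators $g$, two points of $U\setminus\{u^*\}$ differ
by $(g,0)$.
\end{itemize}
\end{defn}

Condition (N2) asks for many coincidences among the coordinates, while (N1)
forbids incomparable coordinates. We meet both by keeping different elements of
$\Gamma$ in different gaps of an arithmetic progression.

\begin{lemma}\label{net}
If $P$ has a presentation of size $\ell$, then it has a net with at most $30\ell$
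points.
\end{lemma}

\begin{proof}
Add up the elements of $\Gamma$ one at a time, and adjoin the partial sums to
$\Gamma$ and the additions to $R$. This gives a new presentation
$\Gamma=\{g_1,\dots,g_p\}$ with $q$ equations. The total $e$ of the old elements
belongs to the new $\Gamma$, and $0\preceq g_i\preceq e$ for all $i$. Put
$M=p+2q$. Let $U$ consist of the points
\begin{gather}
(ne,0),\quad(0,ne),\quad(ne,e)\qquad(|n|\le M),\label{frame}\\
(g_i-ie,\,0)\qquad(1\le i\le p),\label{master}
\end{gather}
and, if the $\rho$th equation is $g_i+g_j=g_h$, the four points
\begin{equation}\label{adder}
\begin{gathered}
(g_i+\rho e,\,-(\rho+i)e),\qquad(-(\rho+j)e,\,g_j+\rho e),\\
(g_h-he,\,(2\rho+h)e),\qquad(g_i+\rho e,\,g_j+\rho e).
\end{gathered}
\end{equation}
If the old presentation had $p_0$ elements and $q_0$ equations, then
$p\le2p_0-1$ and $q\le q_0+p_0-1$. Hence $|U|\le7p+16q+3\le30\ell$.

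Each of $X$, $Y$, $Z$ consists of multiples of $e$ and of elements $g+ne$ with
$g\in\Gamma$, where each $n$ is used with only one $g$. Indeed, $X$ uses $n=-i$
and $n=\rho$, $Y$ uses $n=\rho$, and $Z$ uses $n=-i$ and $n=2\rho$. Since
$ne\preceq g+ne\preceq(n+1)e$, we get (N1). The points $(g_i-ie,0)$ and $(-ie,0)$
give (N3) with $u^*=(0,e)$.

For (N2), subtract constants so that $\alpha(0)=\beta(0)=\gamma(0)=0$, and put
$\varepsilon=\beta(e)$. The points \eqref{frame} give
$\alpha(ne)=\beta(ne)=\gamma(ne)=n\varepsilon$ for $|n|\le M$. By \eqref{master}
we may define
\[
\theta(g_i)=\alpha(g_i-ie)+i\varepsilon=\gamma(g_i-ie)+i\varepsilon .
\]
Taking $g_i=e$ shows $\theta(e)=\varepsilon$. The first three points of
\eqref{adder} give
\begin{gather*}
\alpha(g_i+\rho e)=\theta(g_i)+\rho\varepsilon,\qquad
\beta(g_j+\rho e)=\theta(g_j)+\rho\varepsilon,\\
\gamma(g_h+2\rho e)=\theta(g_h)+2\rho\varepsilon .
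\end{gather*}
The fourth point then gives $\theta(g_i)+\theta(g_j)=\theta(g_h)$. So $\theta$
extends to a homomorphism on $G$, and the formulas above show that it agrees with
$\alpha$ on $X$ and with $\beta$ on $Y$.
\end{proof}

\subsection*{Three-way tables}

Let $U$ be a net. For $u=(\xi,\eta)\in U$ put $(u_1,u_2,u_3)=(0,\xi,\xi+\eta)$.
By (N1), for $u,v\in U$ the three elements $u_i-v_i$ are pairwise comparable. Let
$\mu(u,v)$ be the least of them. On $U\times U\times\{1,2,3\}$ define
\begin{equation}\label{phi}
\varphi(u,v,i)=u_i-v_i-\mu(u,v).
\end{equation}

\begin{prop}\label{threeway}
The function \eqref{phi} is rigid for $P$ in the model of $2$-marginals.
\end{prop}

\begin{proof}
Clearly $\varphi$ is marginal and takes values in $P$. If $u-v=(g,0)$ with
$g\in P$, then $\varphi(u,v,2)=g$. So the values generate $P$ by (N3).

Let $\psi(u,v,i)=f(u,v)+h(u,i)-h'(v,i)$ vanish on the zeros of $\varphi$. All
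cells $(u,u,i)$ are zeros, so $h'(u,i)=h(u,i)+f(u,u)$. After changing $f$ we may
assume $h'=h$.

Suppose that $u_i-u_j=v_i-v_j$ with $i\ne j$. Then $u_i-v_i=u_j-v_j$, and this
element is the least or the greatest of the three differences. In the first case
$(u,v,i)$ and $(u,v,j)$ are zeros of $\varphi$. In the second case $(v,u,i)$ and
$(v,u,j)$ are. Either way,
\[
h(u,i)-h(u,j)=h(v,i)-h(v,j).
\]
Thus, for $u=(\xi,\eta)$, the formulas
\begin{gather*}
\alpha(\xi)=h(u,2)-h(u,1),\qquad\beta(\eta)=h(u,3)-h(u,2),\\
\gamma(\xi+\eta)=h(u,3)-h(u,1)
\end{gather*}
give well-defined maps on $X$, $Y$, $Z$. Let $\theta$ be given by (N2). Then
$\psi(u,v,i)-\theta(\varphi(u,v,i))$ does not depend on $i$. It vanishes for an
$i$ at which $\mu(u,v)$ is attained. Hence $\psi=\theta\circ\varphi$.
\end{proof}

\subsection*{Non-decomposable models}

\begin{prop}\label{general}
Let $U$ be a net for $P\neq\{0\}$. Then a rigid function for $P$ exists for
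$r\times s\times t$ tables with $2$-marginals if $r,s\ge|U|$ and $t\ge3$. It also
exists in every non-decomposable model whose variables all have at least $|U|$
levels.
\end{prop}

\begin{proof}
Note that $|U|\ge3$ by (N3). First let the model be a cycle $C$ with variables
$i,u^1,\dots,u^n$ in this order, where $n\ge2$, $i\in\{1,2,3\}$ and $u^j\in U$.
Its maximal sets are the $n+1$ edges. Put
\[
\varphi_C(i,u^1,\dots,u^n)=\sum_{j=1}^{n-1}\varphi(u^j,u^{j+1},i)
=u^1_i-u^n_i-\sum_{j=1}^{n-1}\mu(u^j,u^{j+1}).
\]
The first expression shows that the values lie in $P$ and generate it. The second
shows that $\varphi_C$ is marginal. Let
\[
\psi=h(u^1,i)-h'(u^n,i)+\sum_{j=1}^{n-1} f_j(u^j,u^{j+1})
\]
vanish on the zeros of $\varphi_C$. Let $\psi_j(u,v,i)$ be its value at the cell
with $u^1=\dots=u^j=u$ and $u^{j+1}=\dots=u^n=v$. At this cell $\varphi_C$ equals
$\varphi(u,v,i)$, so $\psi_j=\theta_j\circ\varphi$ by Proposition \ref{threeway}.
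The difference $\psi_j(u,v,2)-\psi_j(u,v,1)$ does not depend on $j$. By (N3), all
$\theta_j$ are therefore equal to one map $\theta$. Expanding gives
\[
\psi(i,u^1,\dots,u^n)=\sum_{j=1}^{n-1}\psi_j(u^j,u^{j+1},i)
-\sum_{j=2}^{n-1}\psi(i,u^j,\dots,u^j),
\]
and the terms of the last sum vanish. So $\psi=\theta\circ\varphi_C$, and
$\varphi_C$ is rigid.

We also need the following property:
\begin{equation}\label{edges}
\mbox{on each edge of $C$, the mixed differences of $\varphi_C$ generate $G$.}
\end{equation}
To see this, let $u-v=(g,0)$ with $g\in P$, so that $\mu(u,v)=0$ and
$\mu(v,u)=-g$. On each edge, the mixed difference formed with the levels $u,v$
(and $1,2$ for the variable $i$) is $\pm g$. Now use (N3).

Let $\Delta$ be non-decomposable. We claim that some link $\Delta_{T_0}$,
restricted to some set $W$ of at least three variables, is a cycle $C$. If
$\Delta$ has a minimal non-member $N$ with $|N|\ge3$, let $W$ consist of three
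elements of $N$ and let $T_0=N\setminus W$. Otherwise $\Delta$ is the family of
cliques of a graph which is not chordal. Then let $T_0=\emptyset$ and let $W$ be
a chordless cycle of length at least four.

Among the sets $T\supset T_0$ disjoint from $W$ such that $T\cup N\in\Delta$ for
every edge $N$ of $C$, choose a maximal one. The restriction of $\Delta_T$ to $W$
is still $C$. Give each variable outside $W$ two levels, and regard $\varphi_C$
as a function in the model $\Delta_T$ which ignores the variables outside $W$.
Let $\psi$ be marginal for $\Delta_T$ and vanish on its zeros. For each choice
$z$ of levels outside $W\cup T$, we have
$\psi(\cdot,z)=\theta_z\circ\varphi_C$ for some $\theta_z$. Suppose that $z$ and
$z'$ differ in a single variable $v$. By maximality of $T$, some edge $N$ of $C$
has $N\cup\{v\}\notin\Delta_T$. So the mixed differences of
$(\theta_z-\theta_{z'})\circ\varphi_C$ on $N$ vanish, and $\theta_z=\theta_{z'}$
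by \eqref{edges}. Thus $\varphi_C$ is rigid in $\Delta_T$, and Lemma \ref{link}
gives a rigid function in $\Delta$.

Finally, mark as spare the level $3$ of $i$, the level $u^*$ of each $u^j$, the
level other than $o_v$ for $v\in T$, and any level of each remaining variable. By
(N3), Lemma \ref{levels} applies. This proves both assertions, the first being
the case in which $\Delta=C$ is a triangle.
\end{proof}

\subsection*{Binary tables}

Every function $\{0,1\}^m\to E$ is a multilinear polynomial in a unique way. It
is marginal for $2$-marginals exactly when its degree is at most two. A
{\em literal} is a variable $x_v$ or its negation $1-x_v$. We write $|z|$ for the
sum of the entries of $z$, and $\binom n2=n(n-1)/2$ for every integer $n$.

We start from variables $x=(x_0,x_1,x_2,\dots)$ and a finite family of
{\em blocks} $\nu$. A block consists of a list $z^\nu$ of $d_\nu\ge1$ literals in
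distinct variables other than $x_0$, together with a list $y^\nu$ of $d_\nu+1$ new
variables of its own. Put
\[
q_\nu=\binom{|y^\nu|-|z^\nu|-d_\nu x_0}{2},\qquad
p_\nu=q_\nu-x_0\binom{|z^\nu|}{2}.
\]
Thus $q_\nu$ is quadratic, while $p_\nu$ is in general cubic. If $x_0=1$ and $j$
entries of $y^\nu$ are zero, then $q_\nu=\binom{j+|z^\nu|}2$ and
$p_\nu=\binom j2+j|z^\nu|$. Hence $p_\nu$ is always a nonnegative integer, and it
vanishes exactly in these cases:
\begin{equation}\label{zeros}
\begin{aligned}
&x_0=0\ \mbox{ and }\ |y^\nu|\in\{|z^\nu|,\,|z^\nu|+1\};\\
&x_0=1\ \mbox{ and }\ |y^\nu|=d_\nu+1;\\
&x_0=1,\ \ z^\nu=0\ \mbox{ and }\ |y^\nu|=d_\nu.
\end{aligned}
\end{equation}
Let $\Omega$ be the set of common zeros of the $p_\nu$. For each $x$, every block
has a zero, and the blocks can be chosen independently.

\begin{lemma}\label{blocks}
An $E$-valued function of degree at most two which vanishes on $\Omega$ has the
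form $\sum_\nu\theta_\nu p_\nu$, where $\theta_\nu\in E$ and
$\sum_\nu\theta_\nu\binom{|z^\nu|}2$ has degree at most one.
\end{lemma}

\begin{proof}
Let $\psi$ be such a function. When $x_0=0$, any given variable of $y^\nu$ can be
changed from $0$ to $1$ within $\Omega$: start from a vector with
$|y^\nu|=|z^\nu|\le d_\nu$ in which that variable is $0$. Doing this in two
blocks independently and taking the mixed difference, we see that $\psi$ contains
no product of $y$-variables from different blocks.

Fix a block and drop the index $\nu$. The terms of $\psi$ involving $y$ can be
written as
\[
\sum_j y_j\Big(\lambda_j+\tau_jx_0+\sum_i\sigma_{ij}z_i\Big)
+\sum_{j<j'}\kappa_{jj'}y_jy_{j'},
\]
where $\lambda_j$ is an affine function of the $x$-variables other than $x_0$ and
those in $z$. For each $x$, this expression has the same value at all $y$ allowed
by \eqref{zeros}. We use this three times, writing $e_j$ for unit vectors.
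\begin{itemize}
\item For $x_0=0$ and $z=0$, compare $y=0$ and $y=e_j$. This gives $\lambda_j=0$.
\item For $x_0=0$ and $z=e_i$, compare $y=e_j$, $e_{j'}$ and $e_j+e_{j'}$. This
gives $\sigma_{ij}=\sigma_{ij'}=-\kappa_{jj'}$. So all $\kappa_{jj'}$ equal one
element $\theta$, and all $\sigma_{ij}$ equal $-\theta$.
\item For $x_0=1$ and $z=0$, compare $y=(1,\dots,1)$ and $y=(1,\dots,1)-e_j$.
This gives $\tau_j=-d\theta$.
\end{itemize}
The expression is therefore $\theta\big(\binom{|y|}2-|y|(|z|+dx_0)\big)$, which is
the part of $\theta q$ involving $y$.

It follows that $\psi_0=\psi-\sum_\nu\theta_\nu q_\nu$ depends only on $x$ and
has degree at most two. Evaluating at a point of $\Omega$ over each $x$ gives
$\psi_0=-x_0\sum_\nu\theta_\nu\binom{|z^\nu|}2$. Both claims follow.
\end{proof}

\begin{prop}\label{binary}
If $P$ has a presentation of size $\ell$ and $m\ge40\ell^2$, then a rigid function
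for $P$ exists for binary $m$-way tables with $2$-marginals.
\end{prop}

\begin{proof}
We first rewrite the presentation as a linear system. Take an unknown $\theta_g$
for each $g\in\Gamma$. For each equation $g+g'=g''$ in $R$ take three new
unknowns $\zeta,\zeta',\zeta''$ and the four equations
\[
\zeta-\theta_g=0,\quad\zeta'-\theta_{g'}=0,\quad\zeta''-\theta_{g''}=0,\quad
\zeta+\zeta'-\zeta''=0.
\]
The matrix $B$ of this system has entries $0,\pm1$, and the supports of two rows
share at most one column. Each column $j$ stands for an element $w_j\in\Gamma$.
The solutions of the system in $E$ are exactly the vectors $(\theta(w_j))_j$,
where $\theta:G\to E$ is a homomorphism.

Take variables $x_0$, $x_1$, and one more variable $x_\rho$ for each row $\rho$.
For $B_{\rho j}\neq0$, let $z_{\rho j}$ be $x_\rho$ if $B_{\rho j}=1$ and
$1-x_\rho$ if $B_{\rho j}=-1$. We use two kinds of blocks, each with a weight
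$w_\nu\in\Gamma$.
\begin{itemize}
\item For each column $j$, a block of weight $w_j$ whose literals are $x_1$ and
all $z_{\rho j}$.
\item For each pair of rows $\rho<\rho'$ sharing a column $j$, a block of weight
$w_j$ whose literals are $z_{\rho j}$ and $1-z_{\rho'j}$.
\end{itemize}
With $p=|\Gamma|$ and $q=|R|$, there are $2+4q$ variables $x$. The blocks of the
first kind have $2p+15q$ variables $y$, and those of the second kind have at most
$3\binom{4q}2$. The total is at most $40\ell^2$. We add unused $x$-variables to
reach $m$.

Consider the quadratic terms of $\sum_\nu\theta_\nu\binom{|z^\nu|}2$, recalling
that $\binom{|z|}2=\sum_{i<i'}z_iz_{i'}$. The coefficient of $x_1x_\rho$ is
$\sum_jB_{\rho j}\theta_j$. If $\rho$ and $\rho'$ share the column $j$, the
coefficient of $x_\rho x_{\rho'}$ is $\pm(\theta_j-\theta_{\rho\rho'})$. There
are no other quadratic terms. So this sum has degree at most one if and only if
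$\theta_\nu=\theta(w_\nu)$ for all $\nu$, for some homomorphism $\theta:G\to E$.

Put $\varphi=\sum_\nu w_\nu p_\nu$. Taking $\theta$ to be the identity shows that
$\varphi$ has degree at most two. Its values lie in $P$, and its zero set is
$\Omega$ because $P$ is pointed and the weights are nonzero. It takes the value
$w_\nu$ at a point with $x_0=0$, $z^\nu=0$, $|y^\nu|=2$ and $p_{\nu'}=0$ for all
$\nu'\ne\nu$. Hence its values generate $P$. By Lemma \ref{blocks}, every
marginal function vanishing on $\Omega$ equals
$\sum_\nu\theta(w_\nu)p_\nu=\theta\circ\varphi$ for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{criterion} it is enough to find a rigid function. In cases
\ref{case1} and \ref{case2} it is given by Lemma \ref{net} and Proposition
\ref{general}. In case \ref{case3}, the link of a set of $k-2$ variables is the
model of $2$-marginals on the other $m-k+2$ variables. Apply Proposition
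\ref{binary} and Lemma \ref{link}.
\end{proof}

\section{Applications to contingency tables}\label{sec:appl}

\subsection*{Holes and saturation points}

The following standard property of localization (compare [\cite{Katthan}]) turns
Theorem \ref{main} into a statement about the system \eqref{feas}.

\begin{prop}\label{transfer}
Let $P=Q/F$, let $\pi:L\to L/L_F$ be the quotient map, and let $w$ be the sum of
the columns on $F$. Let $b\in L$. Then $\pi(b)$ lies in $P$, $\Psat$, $H(P)$ or
$S(P)$ if and only if, for all large $n$, the point $b+nw$ lies in $Q$, $\Qsat$,
$H(Q)$ or $S(Q)$, respectively. Moreover $\pi(S(Q))=S(P)$, and $\min S(P)$ is the
set of minimal elements of $\pi(\min S(Q))$.
\end{prop}

\begin{proof}
If $\pi(b)\in P$, then $b\in Q+L_F$, so $b+nw\in Q$ for large $n$. The converse
is clear. Applying this to multiples of $b$ gives the claim for the saturations,
and hence for the holes. In particular $\pi(\Qsat)=\Psat$, so
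$\pi(S(Q))\subset S(P)$.

Conversely, let $\pi(b)\in S(P)$. We have $\Qsat=H_0'+Q$, where the finite set
$H_0'$ consists of $0$ and the fundamental holes [\cite{TY}]. For large $n$, the
points $b+h+nw$ with $h\in H_0'$ all lie in $Q$. So $b+nw\in S(Q)$. The last
claim follows from $S(Q)=\min S(Q)+Q$.
\end{proof}

Thus the holes and the minimal saturation points of any pointed semigroup can be
read off from those of $r\times r\times3$ tables.

\begin{rmk}
In case \ref{case1}, every line of the table contains a zero of the function
\eqref{phi}, and adding levels preserves this. So all entries of $w$ are
positive, and all marginals of the holes $b+nw$ tend to infinity with $n$.
\end{rmk}

\subsection*{The number of holes}

Let $D$ be the rank of $L$. The number $e(N)$ of points of $\Qsat$ with grand
total $N$ is an Ehrhart polynomial of degree $D-1$. A saturation point always
exists (see [\cite{TY}]). If one has total $N_0$, then there are at most
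$e(N)-e(N-N_0)=O(N^{D-2})$ holes with total $N$. We show that this order is
attained already for small tables.

\begin{thm}\label{count}
Fix one of the following models: $r\times s\times t$ tables with $2$-marginals,
where $r,s\ge10$ and $t\ge3$; a non-decomposable model whose variables all have
at least $10$ levels; or binary $m$-way tables with $k$-marginals, where $k\ge2$
and $m\ge k+1000$. Then $K$ has a facet $F$ with $Q/F\cong P_2$, and the
proportion of holes among the points of $\Qsat$ with total $N$ is $\Theta(1/N)$
as $N\to\infty$.
\end{thm}

\begin{proof}
In the notation of Example \ref{P2}, let $U$ consist of the ten points
\begin{gather*}
(0,0),\ (e,0),\ (0,e),\ (e,e),\ (e,-e),\ (3e,-e),\ (3e,e),\\
(e+f,e),\ (e,e+f),\ (e+f,e+f).
\end{gather*}
Since $2f=2e$, we have
\[
X=\{0,e,e+f,3e\},\quad Y=\{-e,0,e,e+f\},\quad Z=\{0,e,2e,2e+f,4e\}.
\]
Consecutive elements differ by $e$ or $f$, so (N1) holds. The points $(0,e)$,
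$(e,e)$, $(e+f,e)$ give (N3) with $u^*=(0,0)$.

For (N2), assume $\alpha(0)=\beta(0)=\gamma(0)=0$. The first seven points give,
in turn, $\alpha(e)=\beta(e)=\gamma(e)=:\varepsilon$, then
$\gamma(2e)=2\varepsilon$, $\beta(-e)=-\varepsilon$, $\alpha(3e)=3\varepsilon$
and $\gamma(4e)=4\varepsilon$. The next two give
$\alpha(e+f)=\beta(e+f)=:\varepsilon+\varepsilon'$. The last gives
$2\varepsilon'=2\varepsilon$. So $\theta(e)=\varepsilon$ and
$\theta(f)=\varepsilon'$ define the required homomorphism, and $U$ is a net for
$P_2$. Propositions \ref{general} and \ref{criterion} now give the facet in the
first two cases. In the third case we use Theorem \ref{main} with $\ell=5$.

By Proposition \ref{transfer} there is a hole $b$ with $\pi(b)=f-e$. Adding
columns on $F$ to $b$ produces further holes. Among these columns there are $D-1$
linearly independent ones, so the number of holes with total $N$ has order at
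least $N^{D-2}$.
\end{proof}

By [\cite{Katthan}, Theorem 5.2], the toric rings of these models therefore fail
Serre's condition $(R_1)$.

\subsection*{The Frobenius problem along a facet}

For a facet $F$, choose $\deg:L/L_F\to\Z$ to be surjective. Then $\deg\pi(b)$ is
the lattice distance of $b\in\Qsat$ from the hyperplane of $F$. Define the
{\em depth} of $F$ to be the largest degree of a hole of $Q/F$, or $-1$ if there
is none. If $Q/F$ is a numerical semigroup, the depth is its Frobenius number. By
Theorem \ref{main} every numerical semigroup occurs, and the following bounds
show that the largest depth is $2^{\Theta(r)}$.

\begin{thm}\label{depth}
For $r\times r\times3$ tables with $2$-marginals, every facet has depth less than
$2^{12r}$. If $n\ge1$ and $r\ge60n+150$, then some facet has depth $2^n-1$.
\end{thm}

\begin{proof}
The semigroup generated by $2$ and $2^n+1$ has Frobenius number $2^n-1$. It has a
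presentation of size $2n+5$. Namely, take
$\Gamma=\{2,4,8,\dots,2^{n+1},\,2^n+1,\,2^{n+1}+2\}$, with the $n$ doublings of
powers of two and the two equations
$2^{n+1}+2=(2^{n+1})+(2)=(2^n+1)+(2^n+1)$. Theorem \ref{main} gives the second
claim.

For the first claim, keep only the rows of the $2$-marginals. We show that all
minors of $A$ are at most $2^{6r}$ in absolute value. Each column has one entry
$1$ in the $r^2$ rows of the $r\times r$ marginal and two in the other $6r$ rows.
In a nonsingular submatrix, take each row of the first kind, choose a column with
a $1$ in it, and subtract this column from the other such columns. Expanding
along these rows leaves a matrix of order at most $6r$ whose columns have length
at most $2$. Hadamard's inequality gives the bound.

Let $G=L/L_F$, and let $g=\pi(a_x)$ for a column $a_x$ outside $F$. Together with
$D-1$ independent columns on $F$, it generates a sublattice of $L$ whose index
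divides a nonzero minor of $A$. Hence $\deg g\le|G/\Z g|\le2^{6r}$. Fix one such
$g$. Every class of $G/\Z g$ contains a sum of fewer than $2^{6r}$ generators of
$Q/F$, and this sum has degree less than $2^{12r}$. An element of degree at least
$2^{12r}$ is such a sum plus a positive multiple of $g$, so it is not a hole.
\end{proof}

\subsection*{Cut polytopes and toric singularities}

The semigroup of binary $m$-way tables with $2$-marginals is isomorphic to the
graded semigroup generated by the vertices of the cut polytope of the complete
graph $K_{m+1}$ [\cite{DL}; \cite{SS}, Theorem 4.1]. Recall that the {\em face
figure} of a polytope at a face is a cross-section of $K/\R F$, where $K$ and $F$
are the cones over the polytope and the face.

\begin{cor}\label{cut}
\begin{enumerate}
\item Every rational polytope is a face figure of the cut polytope of $K_m$ for
all large $m$, and of the polytope of $2$-marginals of $r\times r\times3$ tables
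for all large $r$.
\item Let $P\subset\Z^d$ be a pointed semigroup, not necessarily saturated, and
let $\Bbbk$ be a field. In each case of Theorem \ref{main}, an open subset of
$\operatorname{Spec}\Bbbk[Q]$ is isomorphic to the product of
$\operatorname{Spec}\Bbbk[P]$ and a torus.
\end{enumerate}
\end{cor}

\begin{proof}
If $Q/F\cong P$, then $K/\R F$ is linearly isomorphic to the cone spanned by $P$.
For the first claim, choose $P$ to span the cone over the given polytope. For the
second, $L/L_F$ is free, so $Q+L_F\cong P\times L_F$. The ring $\Bbbk[Q+L_F]$ is
obtained from $\Bbbk[Q]$ by inverting the monomial of $w$.
\end{proof}

\section{Time complexity}\label{sec:time}

Finally we check that the construction for three-way tables is efficient. Here
the numbers of rows and columns of the input matrix are not fixed.

\begin{thm}\label{time}
There is a polynomial time algorithm with the following behavior. The input is an
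integer matrix whose columns generate a pointed semigroup $P\ne\{0\}$. The output
is an integer $r$ and the table of values of a function on the cells of
$r\times r\times3$ tables which is rigid for $P$. In particular it gives a face
$F$ and an isomorphism $Q/F\cong P$.
\end{thm}

\begin{proof}
Discard the zero columns. A basis of the integer relations among the columns, and
a linear form $\deg$ positive on them, can be computed in polynomial time
[\cite{Schrijver}]. Doubling and adding takes a number of steps linear in the bit
length of this basis. So Lemma \ref{present} gives a presentation of polynomial
size, with entries of polynomial length. The net of Lemma \ref{net} is explicit.
Since the three elements $u_i-v_i$ are pairwise comparable, $\mu(u,v)$ is the one
of least degree. Hence \eqref{phi} can be evaluated at all $3r^2$ cells in
polynomial time.
\end{proof}

Deciding whether the Frobenius number of given coprime integers is at least a
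given bound is $\Sigma_2^p$-complete [\cite{Matsubara}; see also
\cite{Rothvoss}]. Together with Theorem \ref{time}, this gives the following.

\begin{cor}
Given $r$, a facet of the cone of $2$-marginals of $r\times r\times3$ tables
(specified by the cells on it) and an integer $n$ in binary, it is
$\Sigma_2^p$-hard to decide whether the depth of the facet is at least $n$.
\end{cor}

\begin{thebibliography}{99}

\bibitem[Anthony et al.(2017)]{ABCG}
M. Anthony, E. Boros, Y. Crama and A. Gruber.
Quadratic reformulations of nonlinear binary optimization problems.
{\em Math. Program.} 162 (2017), 115--144.

\bibitem[Boros and Hammer(1993)]{BH}
E. Boros and P. L. Hammer.
Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean
functions. {\em Math. Oper. Res.} 18 (1993), 245--253.

\bibitem[Bruns et al.(2011)]{BHIKS}
W. Bruns, R. Hemmecke, B. Ichim, M. K\"oppe and C. S\"oger.
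Challenging computations of Hilbert bases of cones associated with algebraic
statistics. {\em Exp. Math.} 20 (2011), 25--33.

\bibitem[Cavenagh and Wanless(2009)]{CW}
N. J. Cavenagh and I. M. Wanless.
Latin trades in groups defined on planar triangulations.
{\em J. Algebraic Combin.} 30 (2009), 323--347.

\bibitem[De Loera and Onn(2006)]{DO}
J. A. De Loera and S. Onn.
All linear and integer programs are slim 3-way transportation programs.
{\em SIAM J. Optim.} 17 (2006), 806--821.

\bibitem[Develin and Sturmfels(2004)]{DS}
M. Develin and B. Sturmfels. Tropical convexity.
{\em Doc. Math.} 9 (2004), 1--27.

\bibitem[Deza and Laurent(1997)]{DL}
M. M. Deza and M. Laurent. {\em Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem[Hemmecke et al.(2009)]{HTY}
R. Hemmecke, A. Takemura and R. Yoshida.
Computing holes in semi-groups and its applications to transportation problems.
{\em Contrib. Discrete Math.} 4 (2009), 81--91.

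\bibitem[Ho\c{s}ten and Sullivant(2002)]{HS}
S. Ho\c{s}ten and S. Sullivant.
Gr\"obner bases and polyhedral geometry of reducible and cyclic models.
{\em J. Combin. Theory Ser. A} 100 (2002), 277--301.

\bibitem[Katth\"an(2012)]{Katthan}
L. Katth\"an. Non-normal affine monoids. arXiv:1209.6258, 2012.

\bibitem[Kohl et al.(2016)]{KLRY}
F. Kohl, Y. Li, J. Rauh and R. Yoshida.
Semigroups --- a computational approach. arXiv:1608.03297, 2016.

\bibitem[Matsubara(2016)]{Matsubara}
S. Matsubara. The computational complexity of the Frobenius problem.
arXiv:1602.05657, 2016.

\bibitem[Mn\"ev(1988)]{Mnev}
N. E. Mn\"ev. The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties.
{\em Lecture Notes in Math.} 1346 (1988), 527--543.

\bibitem[Ohsugi and Hibi(2010)]{OH}
H. Ohsugi and T. Hibi.
Non-very ample configurations arising from contingency tables.
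{\em Ann. Inst. Statist. Math.} 62 (2010), 639--644.

\bibitem[Rothvoss(2026)]{Rothvoss}
T. Rothvoss. A note on the $\Sigma_2^P$-completeness of the Frobenius number.
arXiv:2608.30036, 2026.

\bibitem[Schrijver(1986)]{Schrijver}
A. Schrijver. {\em Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Sturmfels and Sullivant(2008)]{SS}
B. Sturmfels and S. Sullivant. Toric geometry of cuts and splits.
{\em Michigan Math. J.} 57 (2008), 689--709.

\bibitem[Sullivant(2010)]{Sullivant}
S. Sullivant. Normal binary graph models.
{\em Ann. Inst. Statist. Math.} 62 (2010), 717--726.

\bibitem[Takemura and Yoshida(2008a)]{TY}
A. Takemura and R. Yoshida.
A generalization of the integer linear infeasibility problem.
{\em Discrete Optim.} 5 (2008), 36--52.

\bibitem[Takemura and Yoshida(2008b)]{TYfaces}
A. Takemura and R. Yoshida.
Saturation points on faces of a rational polyhedral cone.
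{\em Contemp. Math.} 452 (2008), 147--161.

\bibitem[Tao and Vu(2006)]{TV}
T. Tao and V. Vu. {\em Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem[Vakil(2006)]{Vakil}
R. Vakil. Murphy's law in algebraic geometry: badly-behaved deformation spaces.
{\em Invent. Math.} 164 (2006), 569--590.

\bibitem[Vlach(1986)]{Vlach}
M. Vlach. Conditions for the existence of solutions of the three-dimensional
planar transportation problem. {\em Discrete Appl. Math.} 13 (1986), 61--78.

\end{thebibliography}

\end{document}
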